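\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title[Neighbors of an intraday return curve]{The Neighbors of an Intraday
Return Curve Have Half Its Variance: Consequences for Extreme Market Risk
Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Functional kernel methods forecast next-day risk by averaging over the past
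days whose intraday return curves are closest to today's. We ask how volatile
those days are. For a class of stochastic volatility models that includes the
Heston model with leverage, we show that the $L^2$ neighbors of almost every
curve have asymptotically one half of its spot variance, in measure over the
trading day. This holds for ergodic samples, simultaneously for all vanishing
bandwidths, and comes with an exact logarithmic small ball constant. The
kernel estimator of the conditional variance therefore converges to the
variance operator evaluated at half the true intraday variance.
Hill--Weissman extrapolation from the residuals does not remove this error,
and we find the limiting distortion of Value-at-Risk and Expected Shortfall.
When next-day variance is affine in integrated variance, the limiting
violation rate is correct on average, too low after calm days and too high
after turbulent ones. For Gaussian curves with a random daily scale, we
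express the shrinkage factor of a general Hilbertian semi-metric as a ratio of
two effective degrees of freedom. With $k$ neighbors among $n$ curves and
$J\to\infty$ standardized principal components, the shrinkage disappears if
and only if $J=o(\log(n/k))$.
\end{abstract}

\maketitle

\section{Introduction}

Forecasts of Value-at-Risk (VaR) and Expected Shortfall (ES) require a good
measure of current volatility. Intraday prices supply one: the realized
variance of a trading day is among the best predictors of the variance of the
next \cite{ABDL,Corsi}. A method that conditions on the whole intraday return
curve has access to this information, since realized variance is a function
of the curve. Whether the method recovers it is a separate matter.

This paper examines that matter for the approach of Chaouch and Bouchentouf
\cite{CB}. They estimate the conditional mean and scale of the next return by
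smoothing over days with similar curves, and then extrapolate the tail of the
standardized residuals, following \cite{MF,GSU}. As is usual in functional
regression \cite{FV,LL}, their theory takes the unknown operators to be
H\"older continuous in the semi-metric. Quadratic variation is nowhere
continuous in $L^2$, so this assumption leaves out the main predictor. In
finite dimension the omission would be harmless, because local averaging is
consistent without any continuity \cite{Stone}. For curves it raises a simple
question: \emph{what is the volatility of the days that are selected as
neighbors?}

We find that a curve with spot variance $v^2(s)$ has $L^2$ neighbors with spot
variance $v^2(s)/2$. The factor does not depend on the mean reversion, the
volatility of volatility, the leverage or the bandwidth. It results from two
opposing costs. To stay close to the given curve, a day with volatility $u$
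must suppress its own fluctuations, which is harder when $u$ is large. It must
also imitate the fluctuations of the given curve, which is harder when $u$ is
small. On the logarithmic scale the two costs per unit of time add up to a
multiple of
\begin{equation}\label{cost}
\frac u2+\frac{v^2}{4u}=\frac{v}{\sqrt2}+\frac{(u-v/\sqrt2)^2}{2u},
\end{equation}
which is smallest at $u^2=v^2/2$.

Two strands of earlier work are related to this result. The first concerns the
failure of local averaging in infinite dimension. The Lebesgue density theorem
fails for certain Gaussian measures and specially constructed sets
\cite{Preiss,PRT}, and nearest neighbor rules can then be inconsistent
\cite{CG}; see \cite{GPWW} for recent work on metric spaces. Hall, Marron and
Neeman \cite{HMN} showed that nearest neighbors favor the population of
smaller variance when the dimension grows and the sample size is fixed. Our
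setting is a standard financial model with a growing sample, and we identify
the nondegenerate limit of the estimator.

The second strand concerns small balls with a random center. Dereich
\cite{Dereich} and Dereich and Lifshits \cite{DL}, whose work is technically
closest to ours, studied their probabilities under a single Gaussian measure.
There all curves have the same volatility, so no selection takes place. The
idea that a random codeword which matches a message has atypical statistics
is known in lossy compression as the favorite type \cite{ZR,KZ}. Our proofs
borrow the division of time into blocks from \cite[Section~6]{DL}. They also
use the Ornstein--Uhlenbeck behavior of Brownian motion confined to an $L^2$
ball, on which see \cite{ALS}, as a guide to a change of measure. To our
knowledge, neither the halving of the variance nor the small ball constant at
a typical stochastic volatility path has been obtained before.

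The paper makes three contributions. First, we prove the halving for
non-Gaussian curves whose volatility varies within the day and is correlated
with the price, and we deduce the limits of the kernel estimators of the mean
and the variance. Second, we carry these limits through the extreme-value step
and obtain the limiting conditional violation rate of the VaR forecast. Third,
for Gaussian curves with a random daily scale, we compute the shrinkage factor
for every sequence of Hilbertian semi-metrics of growing effective dimension.
This gives a sharp limit on the number of principal components that can be
used.

\subsection*{Layout of the paper}
Sections~\ref{sec:model} and~\ref{sec:est} describe the model and the
estimators. Section~\ref{sec:main} contains the results for the $L^2$
distance, and Section~\ref{sec:metric} treats other semi-metrics.
Section~\ref{sec:app} works out an example and Section~\ref{sec:conc}
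concludes. All proofs are in the appendices.

\subsection*{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2$ and uniform norms on
$[0,1]$. Integrals without limits are over $[0,1]$. The letter $C$ stands for
a finite positive constant whose value may differ between occurrences.

\section{Functional location-scale model with stochastic volatility curves}
\label{sec:model}

\subsection{The model}
Trading time is rescaled to $[0,1]$. Day $t$ carries a filtration
$(\G_{t,s})_{0\le s\le1}$, with $\G_{t,1}\subset\G_{t+1,0}$, and a standard
two-dimensional Brownian motion $(W_t,B_t)$ for this filtration. The
cumulative return curve is
\begin{equation}\label{curve}
X_t(s)=\int_0^s v_t(r)\,dW_t(r),\qquad 0\le s\le1.
\end{equation}
The spot volatility $v_t$ is adapted and belongs to the set $\mathcal V$ of
continuous functions from $[0,1]$ to $(0,\bar v)$, where $\bar v\le\infty$. It
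is determined by the quadratic variation of $X_t$, and we write $v_x$ for the
spot volatility of a curve $x$. The sequence $(X_t)$ is stationary and
ergodic. We omit $t$ for a generic day, and ``almost every $x$'' refers to the
law of $X$.

The loss on the day after $X_t$ is observed follows the model of \cite{CB},
\begin{equation}\label{model}
Y_t=m(X_t)+\sigma(X_t)\varepsilon_t,\qquad U=\sigma^2.
\end{equation}

\begin{assumption}[Innovations]\label{A:inn}
The $\varepsilon_t$ are i.i.d.\ and independent of the sequence of curves.
They have mean zero and variance one, and
$\PP(\varepsilon>z)=c_\varepsilon z^{-1/\gamma}\{1+O(z^{-b})\}$ as
$z\to\infty$, where $c_\varepsilon>0$, $\gamma\in(0,1/2)$ and $b\in(0,1]$.
\end{assumption}

\begin{assumption}[Operators]\label{A:op}
We have $m(x)=m_0(x,v_x)$ and $\sigma(x)=\sigma_0(x,v_x)$, with
$|m_0|\le C_0$ and $1/C_0\le\sigma_0\le C_0$. Both functions are continuous on
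$L^2[0,1]\times\mathcal V$, where $\mathcal V$ has the topology of convergence
in Lebesgue measure.
\end{assumption}

Assumption~\ref{A:op} allows continuous dependence on the shape of the curve,
as in the existing theory, together with dependence on volatility. For
example, the integrated variance $\mathrm{IV}(x)=\int v_x^2$ is an admissible
predictor when $\bar v<\infty$, and its truncated version
$\int\min(v_x^2,C)$ is always admissible.

\subsection{Extreme conditional risk measures}
Let $\mu_\tau(\varepsilon)$ be the $\tau$-quantile of $\varepsilon$ and let
$\mathrm{ES}_\tau(\varepsilon)=(1-\tau)^{-1}\int_\tau^1\mu_z(\varepsilon)\,dz$.
The conditional VaR and ES are
\[
\mu_\tau(x)=m(x)+\sigma(x)\mu_\tau(\varepsilon),\qquad
\mathrm{CES}_\tau(x)=m(x)+\sigma(x)\mathrm{ES}_\tau(\varepsilon).
\]
By Assumption~\ref{A:inn}, as $\tau\to1$,
\begin{equation}\label{tail}
\mu_\tau(\varepsilon)\sim\{c_\varepsilon/(1-\tau)\}^\gamma,\qquad
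\mathrm{ES}_\tau(\varepsilon)\sim\mu_\tau(\varepsilon)/(1-\gamma).
\end{equation}

\section{Estimation}\label{sec:est}

\subsection{Kernel estimation of $m(\cdot)$ and $U(\cdot)$}
Let $K\ge0$ be continuous and nonincreasing on $[0,1]$ and zero on
$(1,\infty)$. Given a bandwidth $H_n$, let $\pi_t$, $t\le n$, be proportional
to $K(\|X_t-x\|/H_n)$, with $\sum_t\pi_t=1$. Put
\begin{equation}\label{est}
m_n(x)=\sum_{t=1}^n\pi_tY_t,\qquad
U_n(x)=\sigma_n^2(x)=\sum_{t=1}^n\pi_t\{Y_t-m_n(x)\}^2.
\end{equation}
The bandwidth may depend on $x$ and on the data in any way. We only require
that the weights are defined with probability tending to one and that
\begin{equation}\label{bw}
H_n\overset{\PP}{\longrightarrow}0,\qquad
\max_{t\le n}\pi_t\overset{\PP}{\longrightarrow}0.
\end{equation}
The $k$-nearest neighbor ($k$-NN) weights correspond to $K=\one_{[0,1]}$, with
$H_n$ the distance from $x$ to the $k$-th closest curve. If $k\to\infty$ and
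$k/n\to0$, they satisfy \eqref{bw} for almost every $x$, by the ergodic
theorem.

\subsection{Estimation of extreme conditional VaR and ES}\label{sec:evt}
We split a sample of size $2n$, so that no residual enters its own fit. The
first half gives $k$-NN estimators $m_n$ and $\sigma_n$, with $k\to\infty$ and
$k/n\to0$, truncated to the bounds of Assumption~\ref{A:op}. The second half
gives residuals $\widehat\varepsilon_t=\{Y_t-m_n(X_t)\}/\sigma_n(X_t)$, with
order statistics
$\widehat\varepsilon_{1:n}\le\dots\le\widehat\varepsilon_{n:n}$. Take integers
$l_n\to\infty$ with $l_n/n\to0$, and set $\alpha_n=1-l_n/n$. At a level
$\tau_n\in[\alpha_n,1)$, the Hill and Weissman estimators
\cite{Hill,Weissman} are
\[
\widehat\gamma=\frac1{l_n}\sum_{j=1}^{l_n}
\log\frac{\widehat\varepsilon_{n-j+1:n}}{\widehat\varepsilon_{n-l_n:n}},\qquad
\widehat\mu_{\tau_n}(\varepsilon)=
\Bigl(\frac{1-\alpha_n}{1-\tau_n}\Bigr)^{\widehat\gamma}
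\widehat\varepsilon_{n-l_n:n}.
\]
The forecasts are
\[
\widehat\mu_{\tau_n}(x)=m_n(x)+\sigma_n(x)\widehat\mu_{\tau_n}(\varepsilon),
\qquad
\widehat{\mathrm{CES}}_{\tau_n}(x)=m_n(x)+
\sigma_n(x)\frac{\widehat\mu_{\tau_n}(\varepsilon)}{1-\widehat\gamma}.
\]

\section{Main results}\label{sec:main}

\subsection{Asymptotics for the neighbors, $m_n(\cdot)$ and $U_n(\cdot)$}

\begin{assumption}[Modulus of continuity]\label{A:mod}
There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for
all $t$ and $0\le s\le s+r\le1$,
\[
\E\bigl[\{v_t(s+r)-v_t(s)\}^2\mid\G_{t,s}\bigr]\le\omega(r)^2\{1+v_t(s)\}^2.
\]
\end{assumption}

\begin{assumption}[Volatility has its own noise]\label{A:noise}
There are a continuous strictly increasing function $\Psi$ on $(0,\bar v)$, a
constant $\beta\in\mathbb R$ and a locally bounded function $\Gamma$ on
$(0,\bar v)$ such that, for all $t$,
\[
d\Psi(v_t(s))=\beta\,dX_t(s)+a_t(s)\,ds+\nu_t(s)\,dB_t(s),
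\]
where $a_t$ and $\nu_t$ are progressively measurable and
$|a_t|+|\nu_t|+|\nu_t|^{-1}\le\Gamma(v_t)$.
\end{assumption}

\subsection*{Discussion of the assumptions}
Suppose that the spot variance $c=v^2$ stays in $(0,\bar v^2)$ and solves
\[
dc=f(c)\,ds+g(c)\bigl(\rho\,dW+\sqrt{1-\rho^2}\,dB\bigr),\qquad|\rho|<1,
\]
where $f$ and $g$ grow at most linearly and $g$ is positive and continuously
differentiable. Assumption~\ref{A:mod} holds with $\omega(r)=Cr^{1/4}$,
because $(v-v')^2\le|v^2-v'^2|$. By It\^o's formula,
Assumption~\ref{A:noise} holds with $\beta=\rho$,
$\nu=\sqrt{1-\rho^2}\,v$ and $\Psi(v)=\int^{v^2}\sqrt c\,g(c)^{-1}dc$. This
covers the Heston model \cite{Heston} under the Feller condition, and the
GARCH diffusion. It also covers the Jacobi model \cite{AFP} on $(0,\bar v^2)$
with unattainable boundaries, for which $\bar v<\infty$. Neither assumption
requires a Markov property. Some condition like Assumption~\ref{A:noise} is
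necessary: if volatility is a continuous function of the return level, close
curves have close volatilities.

To measure the distance from a volatility path $u$ to $v_x/\sqrt2$, define
\[
\chi(u,w)=\min\Bigl\{1,\frac{(u-w/\sqrt2)^2}{2u}\Bigr\},\qquad
\Delta_x(u)=\int\chi\bigl(u(s),v_x(s)\bigr)\,ds,\qquad
I_x=\frac1{\sqrt2}\int v_x.
\]
Thus $\Delta_x(u)\to0$ if and only if $u^2\to v_x^2/2$ in Lebesgue measure.

\begin{thm}\label{T1}
Under Assumptions~\ref{A:mod} and~\ref{A:noise}, for almost every $x$,
\begin{equation}\label{sb}
\lim_{h\to0}h^2\log\PP(\|X-x\|\le h)=-\frac14\Bigl(\int_0^1v_x(s)\,ds\Bigr)^2,
\end{equation}
and, for every $\delta>0$,
\begin{equation}\label{half}
\limsup_{h\to0}h^2\log\PP\bigl(\Delta_x(v)\ge\delta\bigm|\|X-x\|\le h\bigr)
\le-\delta I_x-\frac{\delta^2}2.
\end{equation}
In particular, if $\bar v<\infty$, the conditional law of
$\mathrm{IV}(X)/\mathrm{IV}(x)$ given $\|X-x\|\le h$ converges to the point
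mass at $1/2$.
\end{thm}

The same selection takes place in the sample, at all small bandwidths at once.

\begin{thm}\label{T2}
Under Assumptions~\ref{A:mod} and~\ref{A:noise}, for almost every $x$, every
$\delta>0$ and every sequence $\bar h_n\to0$,
\[
\sup_{0<h\le\bar h_n}
\frac{\#\{t\le n:\|X_t-x\|\le h,\ \Delta_x(v_t)\ge\delta\}}
{\#\{t\le n:\|X_t-x\|\le h\}}\overset{\PP}{\longrightarrow}0,
\]
with the convention $0/0=0$.
\end{thm}

\begin{cor}\label{C1}
Under Assumptions~\ref{A:inn}--\ref{A:noise}, for almost every $x$ and every
bandwidth rule satisfying \eqref{bw},
\[
m_n(x)\overset{\PP}{\longrightarrow}m^*(x):=m_0\bigl(x,v_x/\sqrt2\bigr),\qquad
\sigma_n(x)\overset{\PP}{\longrightarrow}
\sigma^*(x):=\sigma_0\bigl(x,v_x/\sqrt2\bigr).
\]
\end{cor}

\begin{rem}
The estimators in \cite{CB} include a local linear correction. Their weights
can be written as $\pi_t\{1-\bar\rho(\rho_t-\bar\rho)/s_\rho^2\}$, where
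$\bar\rho$ and $s_\rho^2$ are the $\pi$-weighted mean and variance of a scalar
regressor $\rho_t$. The correction does not help as long as
$\bar\rho/s_\rho=O_\PP(1)$. Indeed, by \eqref{conc} below and the
Cauchy--Schwarz inequality, the corrected average of the $U(X_t)$ then also
tends to $\sigma^*(x)^2$.
\end{rem}

\subsection{Limits of the extreme conditional VaR and ES}
Define
\[
R(x)=\frac{\sigma(x)}{\sigma^*(x)},\qquad
\bar R=\bigl\{\E R(X)^{1/\gamma}\bigr\}^\gamma,\qquad
r_n=l_n^{-1/2}+(l_n/n)^{\gamma b}.
\]
Let $P_n$ be the conditional probability that
$Y_{2n+1}>\widehat\mu_{\tau_n}(X_{2n+1})$, given the sample and $X_{2n+1}$.

\begin{thm}\label{T3}
Suppose that Assumptions~\ref{A:inn}--\ref{A:noise} hold, that $(X_t)$ is
absolutely regular, and that $r_n\log\{(1-\alpha_n)/(1-\tau_n)\}\to0$. Then
$\widehat\gamma=\gamma+O_\PP(r_n)$ and, at $x=X_{2n+1}$,
\[
\frac{\widehat\mu_{\tau_n}(x)}{\mu_{\tau_n}(x)}=\frac{\bar R}{R(x)}+o_\PP(1),
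\qquad
\frac{\widehat{\mathrm{CES}}_{\tau_n}(x)}{\mathrm{CES}_{\tau_n}(x)}
=\frac{\bar R}{R(x)}+o_\PP(1),
\]
and
\begin{equation}\label{viol}
\frac{P_n}{1-\tau_n}=\frac{R(x)^{1/\gamma}}{\E R(X)^{1/\gamma}}+o_\PP(1).
\end{equation}
\end{thm}

\begin{rem}
The leading term in \eqref{viol} has mean one, so the extreme-value step
corrects the average violation rate. The forecasts themselves are consistent
only if $R(X)$ is almost surely constant. That the Hill estimator tolerates
heterogeneous scales is known \cite{EHZ}, and $\bar R$ is the constant in
Breiman's lemma \cite{Breiman}. The new ingredient is the form of $R$.
\end{rem}

\section{Selection of the semi-metric}\label{sec:metric}

In practice the distance is often computed from a few principal components. To
compare such choices, we replace \eqref{curve} by
\begin{equation}\label{scale}
X_t=V_tG_t.
\end{equation}
Here the $G_t$ are i.i.d.\ centered Gaussian elements of $L^2[0,1]$ whose
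covariance has infinite rank. The sequence $(V_t)$ is stationary, ergodic and
independent of $(G_t)$. It takes values in $(0,\bar v)$, and its marginal law
charges every open subinterval. The functional stochastic volatility model of
\cite{KMWW} has the form \eqref{scale}.

Let $d_n(x,x')=\|\Pi_n(x-x')\|$, where $\Pi_n$ is a nonrandom bounded linear
operator such that $\Pi_nG_1$ is not almost surely zero. Let $w_j=w_{n,j}$ be
the eigenvalues of the covariance of $\Pi_nG_1$. For $1\le k=k_n<n$, define
$\theta_n>0$ by
\begin{equation}\label{theta}
\sum_j\log(1+\theta_nw_j)=2\log(n/k),
\end{equation}
and put
\[
p_j=\frac{\theta_nw_j}{1+\theta_nw_j},\qquad D_n=\sum_jp_j,\qquad
\kappa_n=\frac{\sum_jp_j^2}{\sum_jp_j}\in(0,1).
\]
The two sums in $\kappa_n$ are the usual effective degrees of freedom of a
ridge smoother with penalty $1/\theta_n$.

\begin{thm}\label{T4}
In model \eqref{scale}, let $x=v_0G_0$, where $v_0\in(0,\bar v)$ and $G_0$ is
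a copy of $G_1$ independent of the sample. Suppose that $D_n\to\infty$. Then,
for every $\delta>0$, the proportion of the $k$ nearest $d_n$-neighbors of $x$
that satisfy
\[
\bigl|V_t^2/v_0^2-\kappa_n\bigr|<\delta
\]
tends to one in probability.
\end{thm}

\begin{cor}\label{C2}
Let $k/n\to0$ and $J=J_n\to\infty$. In each of the following cases
$D_n\to\infty$.
\begin{itemize}
\item[(i)] If $d_n$ is the Euclidean distance between the first $J$
standardized principal component scores, then $\kappa_n=1-(k/n)^{2/J}$.
\item[(ii)] If $d_n$ is the $L^2$ distance and $w_j\sim Cj^{-\varsigma}$ with
$\varsigma>1$, then $\kappa_n\to1-1/\varsigma$.
\item[(iii)] If $G_1$ is Brownian motion, $\Pi_n$ projects onto its first $J$
principal components, and $J^{-1}\log(n/k)\to c\in[0,\infty]$, then
\[
\kappa_n\to\frac12+\frac{z}{2(1+z^2)\arctan(1/z)},\quad\text{where}\quad
\frac12\log(1+z^2)+z\arctan\frac1z=c.
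\]
The limit is understood as $1/2$ for $c=0$ and as $1$ for $c=\infty$.
\end{itemize}
In cases {\rm(i)} and {\rm(iii)}, $\kappa_n\to1$ if and only if
$J=o(\log(n/k))$.
\end{cor}

Case (i) agrees with the variance of the optimal reproduction in Gaussian
rate-distortion theory, as \cite{ZR,KZ} would suggest. For fractional Brownian
motion with Hurst index $H$ one has $\varsigma=2H+1$ \cite{Bronski}, so the
factor in case (ii) is $2H/(2H+1)$.

\begin{rem}\label{R:fix}
Suppose that $m(X_t)=m_0(V_t)$ and $\sigma(X_t)=\sigma_0(V_t)$, where $m_0$
and $\sigma_0$ are continuous on $[0,\bar v)$ and obey the bounds of
Assumption~\ref{A:op}. Let $k\to\infty$, $D_n\to\infty$ and
$\kappa_n\to\kappa$. The proof of Corollary~\ref{C1} then shows that the
$k$-NN estimator satisfies
$\sigma_n(v_0G_0)\to\sigma_0(\sqrt\kappa\,v_0)$ in probability. The
conclusions of Theorem~\ref{T3} hold with this limit as $\sigma^*$, by the
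same proof. If $\kappa>0$ and $\bar v=\infty$, there is a simple repair:
$\sigma_n(x/\sqrt\kappa)$ is consistent for $\sigma(x)$. For Brownian curves
in $L^2$, one should look for the neighbors of $\sqrt2\,x$.
\end{rem}

\section{Application to a realized-variance specification}\label{sec:app}

Return to model \eqref{curve} with $\bar v<\infty$, and let
$U(x)=c_0+c_1\mathrm{IV}(x)$ with $c_0,c_1>0$. By Corollary~\ref{C1},
\[
U_n(x)\overset{\PP}{\longrightarrow}c_0+\frac{c_1}2\,\mathrm{IV}(x),\qquad
R(x)^2=\frac{c_0+c_1\mathrm{IV}(x)}{c_0+c_1\mathrm{IV}(x)/2}\in(1,2).
\]
The estimator recovers the intercept and half of the slope. Since $R$ is
strictly increasing in $\mathrm{IV}$, the limiting violation rate in
\eqref{viol} is below the nominal rate after calm days and above it after
turbulent days. The ratio of the two rates can approach $2^{1/(2\gamma)}$.
This is about $3.2$ at the value $\gamma=0.297$ estimated in \cite{CB}.

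The backtests in \cite{CB} show a pattern in the same direction. At a nominal
rate of $0.5\%$, the functional forecast is violated on $0.54\%$ of all days,
but on $0\%$, $0.90\%$ and $1.35\%$ of calm, normal and stress days. Those
authors also report that one additional principal component helps in stress
periods while further ones hurt. Corollary~\ref{C2} offers a mechanism for
this. Each score carries information about $V_t$, however little variance it
explains, but each also increases the shrinkage. For $k/n=0.1$, case (i) gives
$\kappa_n=0.60$, $0.37$ and $0.21$ at $J=5$, $10$ and $20$. The comparison is
only qualitative. Our results are asymptotic, whereas \cite{CB} use five
estimated components and a local linear fit, and their scalar benchmark is
also conservative in calm periods.

\section{Conclusion}\label{sec:conc}

Intraday curves that are close in $L^2$ do not have similar volatility. The
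neighbors of a typical curve have half its spot variance, and a larger sample
or a smaller bandwidth does not remove the difference. Tail extrapolation then
produces forecasts whose limiting violation rate is right on average but wrong
conditionally. Unconditional coverage is therefore weak evidence that a
functional smoother has captured volatility. The shrinkage can be avoided by
including a realized measure in the semi-metric or, in model \eqref{scale}, by
taking $J=o(\log(n/k))$ or rescaling the query as in Remark~\ref{R:fix}.

Two questions remain open. Theorem~\ref{T1} gives convergence in measure over
the day. It does not cover the closing spot variance, or the untruncated
integrated variance when $\bar v=\infty$, which appear to require estimates
beyond the logarithmic scale. We also do not know the shrinkage factor for
non-Hilbertian distances such as the uniform norm.

\appendix
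\section{Preliminary results}

We use the following identity, valid for a standard normal $\zeta$, $c\ge0$
and $z\in\mathbb R$:
\begin{equation}\label{gauss}
\E e^{-c(\zeta-z)^2/2}=(1+c)^{-1/2}\exp\Bigl\{-\frac{cz^2}{2(1+c)}\Bigr\}.
\end{equation}
For $f\in C[0,1]$ with $f(0)=0$, put $|f|_*=\|f-\int f\|$. For $M,u>0$, let
\[
\En^-_{M,u}(f)=\min_{y\in H^1[0,1]}\bigl\{M^2\|y-f\|^2+u^{-2}\|y'\|^2\bigr\},
\]
and let $\En^+_{M,u}(f)$ be the same minimum under the constraints $y(0)=0$
and $y(1)=f(1)$. Both are nonincreasing in $u$. Both are nonnegative quadratic
forms in $f$, bounded by $(4M^2+u^{-2})\|f\|_\infty^2$. The minimizer in
$\En^+$ solves $y''=M^2u^2(y-f)$, and truncation shows that it satisfies
$\|y\|_\infty\le\|f\|_\infty$.

\begin{lem}\label{L1}
For a Brownian motion $W$,
\begin{equation}\label{block}
\E\exp\Bigl(-\frac{M^2}2|uW-f|_*^2\Bigr)
=\Bigl(\frac{Mu}{\sinh Mu}\Bigr)^{1/2}\exp\Bigl(-\frac12\En^-_{M,u}(f)\Bigr).
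\end{equation}
Moreover, $M^{-1}\En^\pm_{M,u}(W)\to1/(2u)$ in mean square as $M\to\infty$.
\end{lem}

\begin{proof}
Let $f_i$ be the coefficient of $f$ on $\sqrt2\cos(\pi ir)$, and let
$\tilde f_i$ be that of $f(r)-rf(1)$ on $\sqrt2\sin(\pi ir)$. Minimizing
coordinate by coordinate gives, with $q_i=M^2/(M^2u^2+\pi^2i^2)$,
\[
\En^-_{M,u}(f)=\sum_{i\ge1}q_i(\pi if_i)^2,\qquad
\En^+_{M,u}(f)=\frac{f(1)^2}{u^2}+\sum_{i\ge1}q_i(\pi i\tilde f_i)^2.
\]
For $f=W$, integration by parts shows that $(\pi if_i)$ and
$(\pi i\tilde f_i)$ are each i.i.d.\ standard normal sequences. Now
\eqref{block} follows from \eqref{gauss} and the product formula for $\sinh$.
The last claim follows from $\sum q_i\sim M/(2u)$ and $\sum q_i^2=O(M)$.
\end{proof}

For an integer $N$, put $s_j=j/N$ and define the rescaled blocks of a curve by
\[
x^{[j]}(r)=\sqrt N\{x(s_j+r/N)-x(s_j)\},\qquad 0\le r\le1,\quad 0\le j<N.
\]

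\begin{lem}\label{L2}
Almost every $x$ has the following property. For every compact
$\K\subset(0,\infty)$, the numbers
\[
e_j=\max_\pm\,\sup_{u\in\K}
\Bigl|\frac1M\En^\pm_{M,u}(x^{[j]})-\frac{v_x(s_j)^2}{2u}\Bigr|
\]
satisfy $\lim_{M\to\infty}\limsup_{N\to\infty}N^{-1}\sum_je_j=0$, where $M$
runs through the integers.
\end{lem}

\begin{proof}
Both terms in $e_j$ are monotone in $u$, and $v_x$ is bounded. Using a finite
grid, it therefore suffices to treat one rational $u$ and one sign.

Suppose that $T_j=T_{N,j}$ is $\G_{s_{j+1}}$-measurable, with fourth moments
bounded uniformly in $N$ and $j$. By Burkholder's inequality,
$N^{-1}\sum_j\{T_j-\E(T_j\mid\G_{s_j})\}$ has fourth moment $O(N^{-2})$, so it
tends to zero almost surely. We apply this twice.

First, $X^{[j]}-v(s_j)W^{[j]}$ is a rescaled stochastic integral of
$v-v(s_j)$. Truncate this integrand to $[-\delta,\delta]$, and let $T_j$ be
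the squared uniform norm of the resulting integral. Then
$\E(T_j\mid\G_{s_j})\le4\delta^2$ by Doob's inequality. Since $v$ is uniformly
continuous, the truncation is inactive for all large $N$. As $\delta$ is
arbitrary,
\[
N^{-1}\sum_j\|X^{[j]}-v(s_j)W^{[j]}\|_\infty^2\to0\quad\text{a.s.}
\]
Second, take $T_j=|M^{-1}\En^\pm_{M,u}(W^{[j]})-1/(2u)|$. Its average
converges almost surely to its mean, which tends to zero as $M\to\infty$ by
Lemma~\ref{L1}. Finally, $\En^\pm_{M,u}$ is a bounded nonnegative quadratic
form, so the two limits and the Cauchy--Schwarz inequality give
$N^{-1}\sum_j|\En^\pm_{M,u}(X^{[j]})-v(s_j)^2\En^\pm_{M,u}(W^{[j]})|\to0$ for
each $M$.
\end{proof}

From now on, fix a curve $x$ with the property in Lemma~\ref{L2}, and write
$I=I_x$. In the next two lemmas the terms $o(\lambda)$ are nonrandom and are
the same for every day.

\begin{lem}\label{L3}
Under Assumption~\ref{A:mod}, as $\lambda\to\infty$,
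\[
\E\Bigl[\exp\Bigl\{-\frac{\lambda^2}2\|X-x\|^2+\lambda\Delta_x(v)\Bigr\}
\Bigm|\G_0\Bigr]\le e^{-\lambda I+o(\lambda)}.
\]
\end{lem}

\begin{proof}
Put $A=1+\max v_x$. Choose $\Lambda$ such that $\Lambda/2\ge A$ and
$\Lambda\min v_x^2/4\ge A$, and define $e_j$ with $\K=[1/\Lambda,\Lambda]$.
Fix an integer $M$ and let $N=\lfloor\lambda/M\rfloor$. Write $\E_j$ for
expectation given $\G_{s_j}$, and set $u_j=v(s_j)$,
$\chi_j=\chi(u_j,v_x(s_j))$ and
\[
\Xi_j=\exp\Bigl(-\frac{M^2}2|X^{[j]}-x^{[j]}|_*^2\Bigr),\qquad
\Delta_j=N\int_{s_j}^{s_{j+1}}\chi(v(s),v_x(s))\,ds.
\]
Since $\|X-x\|^2\ge N^{-2}\sum_j|X^{[j]}-x^{[j]}|_*^2$ and $\Delta_x\le1$, the
random variable in the lemma is at most $e^M\prod_j\Xi_je^{M\Delta_j}$.

\smallskip\noindent\emph{Step 1: freezing the volatility on a block.}
By the It\^o isometry and Assumption~\ref{A:mod},
$\E_j\|X^{[j]}-u_jW^{[j]}\|\le\omega(1/N)(1+u_j)$. Let
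$M'=M\min(1,\Lambda/u_j)$, so that $M'\le M$ and
$M'(1+u_j)\le M(1+\Lambda)$. The map $z\mapsto e^{-M'^2z^2/2}$ is
$M'$-Lipschitz, and $z/\sinh z\le(1+2z)e^{-z}$. Hence \eqref{block} gives
\[
\E_j\Xi_j\le(1+2M\Lambda)^{1/2}
\exp\Bigl\{-\frac{M'u_j}2-\frac12\En^-_{M',u_j}(x^{[j]})\Bigr\}
+M(1+\Lambda)\omega(1/N).
\]
We claim that
\[
\frac{M'u_j}2+\frac12\En^-_{M',u_j}(x^{[j]})\ge
M\Bigl\{\frac{v_x(s_j)}{\sqrt2}+\chi_j-e_j\Bigr\}.
\]
For $u_j\in\K$ this follows from \eqref{cost}. For $u_j>\Lambda$, the first
term on the left is $M\Lambda/2\ge MA$. For $u_j<1/\Lambda$, the second term
is at least $\frac12\En^-_{M,1/\Lambda}(x^{[j]})\ge M(A-e_j)$. This proves the
claim.

\smallskip\noindent\emph{Step 2: multiplying the blocks.}
For $w$ in the range of $v_x$, the function $\chi(u,w)$ is Lipschitz and
equals one when $u\notin\K$. It follows that, for $w,w'$ in this range,
\[
|\chi(u,w)-\chi(u',w')|\le C\Bigl\{\frac{|u-u'|}{1+u'}+|w-w'|\Bigr\}.
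\]
By Assumption~\ref{A:mod}, $\E_j|\Delta_j-\chi_j|$ is therefore bounded by a
nonrandom $o(1)$ as $N\to\infty$, uniformly in $j$. For large $N$, Step~1 now
yields
\begin{align*}
\E_j\bigl[\Xi_je^{M\Delta_j}\bigr]
&\le e^{M\chi_j}\E_j\Xi_j+Me^M\E_j|\Delta_j-\chi_j|\\
&\le2(1+2M\Lambda)^{1/2}\exp\bigl\{-Mv_x(s_j)/\sqrt2+Me_j\bigr\}.
\end{align*}
The factor $2$ absorbs the $o(1)$ terms, because the last exponential is at
least $e^{-MA}$. These bounds are nonrandom, so they can be multiplied by
successive conditioning. The logarithm of the expectation in the lemma,
divided by $\lambda$, is thus at most
\[
-I+N^{-1}\sum_je_j+M^{-1}\log\{2(1+2M\Lambda)^{1/2}\}+o(1).
\]
Let $\lambda\to\infty$ and then $M\to\infty$, and apply Lemma~\ref{L2}.
\end{proof}

\begin{lem}\label{L4}
Under Assumption~\ref{A:noise}, for every compact $\K\subset(0,\bar v)$,
\[
\E\bigl[e^{-\lambda^2\|X-x\|^2/2}\bigm|\G_0\bigr]\ge e^{-\lambda I-o(\lambda)}
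\qquad\text{on }\{v(0)\in\K\}.
\]
\end{lem}

\begin{proof}
We work conditionally on $\G_0$, and all estimates are uniform in
$v(0)\in\K$. Enlarge $\K$ to an interval containing the range of $v_x/\sqrt2$.
Fix $\delta\in(0,1/2)$ with $(1+\delta)\max\K<\bar v$.

\smallskip\noindent\emph{Step 1: paths to be followed.}
The volatility will follow
\[
u(s)=(1-s/\delta)^+v(0)+\min(s/\delta,1)\,v_x(s)/\sqrt2\in\K.
\]
These functions are equicontinuous as $v(0)$ varies, and by \eqref{cost}
\begin{equation}\label{profile}
\int\Bigl(\frac u2+\frac{v_x^2}{4u}\Bigr)\le I+C\delta,
\end{equation}
where $C$ depends only on $x$ and $\K$. Choose $\eta>0$ such that $z\in\K$ and
$|\Psi(z')-\Psi(z)|\le3\eta$ imply $|z'/z-1|\le\delta$. Let $\varphi$ be the
piecewise linear interpolant of $\Psi(u)-\beta x$ on a fixed grid, fine enough
for the uniform error to be at most $\eta$. Then $\varphi(0)=\Psi(v(0))$ and
$\varphi'$ is bounded.

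Choose $M$ with $\limsup_NN^{-1}\sum_je_j<\delta$. By monotonicity in
$\lambda$, it suffices to consider $\lambda=MN$. The price will follow the
curve $y$ that agrees with $x$ at the points $s_j$ and whose block $y^{[j]}$
is the minimizer in $\En^+_{M,u(s_j)}(x^{[j]})$. This curve is piecewise
$C^1$ and $\|y-x\|_\infty\to0$. For large $N$,
\begin{equation}\label{energy}
\int\Bigl\{\lambda^2(y-x)^2+\frac{y'^2}{u^2}\Bigr\}
\le\{1+o(1)\}\sum_j\En^+_{M,u(s_j)}(x^{[j]})
\le\lambda\Bigl(\int\frac{v_x^2}{2u}+\delta\Bigr).
\end{equation}

\smallskip\noindent\emph{Step 2: change of measure.}
Put $Z_1=X-y$ and $Z_2=\Psi(v)-\beta X-\varphi$. Both start at zero. Let $T$
be the first time in $[0,1]$ at which $(1+|\beta|)|Z_1|+|Z_2|\ge\eta$, with
$T=\infty$ if there is none. We have
\[
\Psi(v)-\Psi(u)=(Z_2+\beta Z_1)+\beta(y-x)+\{\varphi+\beta x-\Psi(u)\}.
\]
For large $N$ it follows that $|v/u-1|\le\delta$ up to time $T$. The processes
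\[
g_1=\one_{\{s\le T\}}\frac{y'-\lambda uZ_1}{v},\qquad
g_2=\one_{\{s\le T\}}\frac{\varphi'-a-\sqrt\lambda\,Z_2}{\nu}
\]
are therefore bounded for each $\lambda$. Girsanov's theorem gives an
equivalent measure $\Q$ under which $d\widetilde W=dW-g_1\,ds$ and
$d\widetilde B=dB-g_2\,ds$ define a standard Brownian motion. Up to time $T$,
the process $(Z_1,Z_2)$ equals the solution, started at zero, of
\[
d\widetilde Z_1=-\lambda u\widetilde Z_1\,ds+\one_{\{s\le T\}}v\,d\widetilde W,
\qquad
d\widetilde Z_2=-\sqrt\lambda\,\widetilde Z_2\,ds
+\one_{\{s\le T\}}\nu\,d\widetilde B.
\]
These linear equations give $\E_\Q\widetilde Z_1(s)=0$,
$\E_\Q\widetilde Z_2(s)^2=O(\lambda^{-1/2})$ and, uniformly in $s$,
\begin{equation}\label{ou}
\E_\Q\widetilde Z_1(s)^2\le(1+\delta)^2\int_0^su(r)^2e^{-2\lambda\int_r^su}\,dr
\le(1+\delta)^2\,\frac{u(s)+o(1)}{2\lambda}.
\end{equation}
Moreover, the solution of $dZ=-c(s)Z\,ds+d\mathcal M$ with
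$Z(0)=\mathcal M(0)=0$ is
\[
Z(s)=e^{-\int_0^sc}\mathcal M(s)
+\int_0^sc(r)e^{-\int_r^sc}\{\mathcal M(s)-\mathcal M(r)\}\,dr.
\]
Thus $\|Z\|_\infty$ is at most $C(\min c)^{-1/3}$ times the $1/3$-H\"older
norm of $\mathcal M$. Our two martingales have bounded integrands, so these
norms are bounded in mean by Kolmogorov's criterion. Hence
$\Q(T=\infty)\to1$.

\smallskip\noindent\emph{Step 3: the cost.}
The relative entropy $\mathcal H=\E_\Q\log(d\Q/d\PP)$ satisfies
\[
\mathcal H=\frac12\E_\Q\int(g_1^2+g_2^2)\le\frac1{2(1-\delta)^2}
\int\Bigl(\frac{y'^2}{u^2}+\lambda^2\E_\Q\widetilde Z_1^2\Bigr)+O(\sqrt\lambda).
\]
Let $\Phi=\lambda^2\|\widetilde Z_1+y-x\|^2/2$. It equals
$\lambda^2\|X-x\|^2/2$ on $\{T=\infty\}$. By \eqref{profile}--\eqref{ou}, for
large $\lambda$,
\[
\E_\Q\Phi+\mathcal H\le\lambda\frac{(1+\delta)^2}{(1-\delta)^2}
\Bigl\{\int\Bigl(\frac u2+\frac{v_x^2}{4u}\Bigr)+\delta\Bigr\}
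\le\lambda(I+C\delta).
\]
Jensen's inequality under $\Q(\,\cdot\mid T=\infty)$, together with
$z\log z\ge-1$, gives
\[
\log\E e^{-\lambda^2\|X-x\|^2/2}\ge
\log\E_\Q\Bigl[e^{-\Phi}\frac{d\PP}{d\Q}\one_{\{T=\infty\}}\Bigr]
\ge\log\Q(T=\infty)-\frac{\E_\Q\Phi+\mathcal H+1}{\Q(T=\infty)}.
\]
Let $\lambda\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Proof of main results}

\subsection*{Proof of Theorem~\ref{T1}}
Write $d=\|X-x\|$. For $\delta\ge0$, Markov's inequality and Lemma~\ref{L3}
with $\lambda=(I+\delta)/h^2$ give
\begin{equation}\label{up}
\PP(d\le h,\ \Delta_x(v)\ge\delta)\le
e^{\lambda^2h^2/2-\lambda(I+\delta)+o(\lambda)}
=\exp\Bigl\{-\frac{(I+\delta)^2+o(1)}{2h^2}\Bigr\}.
\end{equation}

For the lower bound we use the standard exponential Tauberian argument,
conditionally on $\G_0$ and on the event $\{v(0)\in\K\}$. By Lemmas~\ref{L3}
and~\ref{L4},
$\mathcal L(\lambda):=\E[e^{-\lambda^2d^2/2}\mid\G_0]=e^{-\lambda I+o(\lambda)}$
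uniformly. Let $\PP_\lambda$ have density
$e^{-\lambda^2d^2/2}/\mathcal L(\lambda)$. For $c>0$,
\[
\E_\lambda e^{(1-c^2)\lambda^2d^2/2}
=\mathcal L(c\lambda)/\mathcal L(\lambda)=e^{(1-c)\lambda I+o(\lambda)}.
\]
For $0<\delta<I$, Markov's inequality with $c=I/(I\pm\delta)$ yields
\[
\PP_\lambda\{\pm(\lambda d^2-I)>\delta\}\le
\exp\Bigl\{-\frac{\lambda\delta^2}{2(I\pm\delta)}+o(\lambda)\Bigr\}\to0.
\]
Taking $\lambda=(I+\delta)/h^2$, we obtain
\[
\PP(d\le h\mid\G_0)\ge\mathcal L(\lambda)e^{\lambda(I-\delta)/2}\,
\PP_\lambda(|\lambda d^2-I|\le\delta)
=\exp\Bigl\{-\frac{(I+\delta)^2+o(1)}{2h^2}\Bigr\}.
\]
Since $\delta$ is arbitrary, there is a nonrandom $o(1)$ such that
\begin{equation}\label{low}
\PP(d\le h\mid\G_0)\ge\exp\Bigl\{-\frac{I^2+o(1)}{2h^2}\Bigr\}
\one_{\{v(0)\in\K\}}.
\end{equation}
Choose $\K$ with $\PP(v(0)\in\K)>0$. As $I^2/2=(\int v_x)^2/4$, both
assertions follow from \eqref{up} and \eqref{low}. The statement about
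$\mathrm{IV}$ follows by bounded convergence. \qed

\subsection*{Proof of Theorem~\ref{T2}}
Denote the numerator and the denominator by $\mathcal N^\delta(h)$ and
$\mathcal N(h)$. Put $c=I^2/2$, $4\eta=(I+\delta)^2/2-c$ and $h_i=i^{-1/2}$.
Choose $\K$ with $q=\PP(v(0)\in\K)/2>0$. Let $\Omega_n$ be the event that
$v_t(0)\in\K$ for at least $qn$ days $t\le n$. The ergodic theorem gives
$\PP(\Omega_n)\to1$. Set $b_i=qne^{-(c+\eta)(i+1)}$.

For all large $i$ and all $n$, \eqref{up} gives
$\E\mathcal N^\delta(h_i)\le ne^{-(c+3\eta)i}\le Cb_ie^{-2\eta i}$. By
\eqref{low}, the sum
$\Sigma_i=\sum_{t\le n}\PP(\|X_t-x\|\le h_{i+1}\mid\G_{t,0})$ is at least
$b_i$ on $\Omega_n$. An indicator $\xi$ with mean $p$ satisfies
$\E e^{-\xi}\le e^{-p/2}$. Successive conditioning thus gives
$\E\exp\{-\mathcal N(h_{i+1})+\Sigma_i/2\}\le1$, and so
\[
\PP\bigl(\Omega_n,\ \mathcal N(h_{i+1})\le b_i/4\bigr)\le e^{-b_i/4}.
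\]
Fix $z>0$. If the ratio in the theorem exceeds $z$ for some
$h\in[h_{i+1},h_i]$, then $\mathcal N^\delta(h_i)>z\mathcal N(h_{i+1})$. When
$b_i\le e^{\eta i}$, this event has probability at most
$\PP(\mathcal N^\delta(h_i)\ge1)\le Ce^{-\eta i}$. When $b_i>e^{\eta i}$, its
intersection with $\Omega_n$ has probability at most
$\exp(-e^{\eta i}/4)+4Cz^{-1}e^{-2\eta i}$. These bounds are summable and do
not depend on $n$. Their sum over $i\ge\lfloor\bar h_n^{-2}\rfloor$ tends to
zero. \qed

\subsection*{Proof of Corollary~\ref{C1}}
Choose $\bar h_n\to0$ with $\PP(H_n>\bar h_n)\to0$. The kernel is a mixture of
indicators $\one_{[0,z]}$ with $0<z\le1$. On $\{H_n\le\bar h_n\}$, the sum
$\sum_t\pi_t\one\{\Delta_x(v_t)\ge\delta\}$ is therefore at most the supremum
in Theorem~\ref{T2}. By Assumption~\ref{A:op},
\begin{equation}\label{conc}
\sum_t\pi_t\bigl\{|m(X_t)-m^*(x)|+|\sigma(X_t)-\sigma^*(x)|\bigr\}
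\overset{\PP}{\longrightarrow}0.
\end{equation}

Order the days by their distance to $x$, breaking ties by the index. The
reordered innovations $\varepsilon_{(i)}$ are i.i.d., and the reordered
weights $\pi_{(i)}$ are nonincreasing. With $\pi_{(n+1)}=0$,
\[
\sum_t\pi_tf(\varepsilon_t)=\sum_{j=1}^nj(\pi_{(j)}-\pi_{(j+1)})\,
\frac1j\sum_{i\le j}f(\varepsilon_{(i)}).
\]
This is a convex combination of sample means, in which the terms $j\le j_0$
have total weight at most $j_0\max_t\pi_t$. By \eqref{bw} and the strong law
of large numbers, it tends in probability to $\E f(\varepsilon)$ whenever
$f(\varepsilon)$ is integrable.

Apply this to $f(z)=z^2\one\{|z|>z_0\}$ with $z_0$ large, and use \eqref{conc}
for the days with $|\varepsilon_t|\le z_0$. We obtain
$\sum_t\pi_t\{Y_t-m^*(x)-\sigma^*(x)\varepsilon_t\}^2\to0$ in probability.
Applying it also to $f(z)=z$ and $f(z)=z^2$ gives the two limits. \qed

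\subsection*{Proof of Theorem~\ref{T3}}
\emph{Step 1: the scales of the residuals.}
By Corollary~\ref{C1} and boundedness, $\E|\sigma_n(X)-\sigma^*(X)|\to0$ when
$X$ is independent of the sample. For $t>n$, put
$R_{n,t}=\sigma(X_t)/\sigma_n(X_t)$. The joint law of $X_t$ and the first half
of the sample differs in total variation from the product law by at most the
absolute regularity coefficient at lag $t-n$. Together with the ergodic
theorem, this gives
\begin{equation}\label{scales}
R_{n,2n+1}-R(X_{2n+1})\overset{\PP}{\longrightarrow}0,\qquad
c_n:=\frac{c_\varepsilon}n\sum_{t=n+1}^{2n}R_{n,t}^{1/\gamma}
\overset{\PP}{\longrightarrow}c_\varepsilon\bar R^{1/\gamma}.
\end{equation}

\smallskip\noindent\emph{Step 2: the tail estimators.}
Condition on all the curves and on $\varepsilon_1,\dots,\varepsilon_n$. The
residuals are then independent. Each is $R_{n,t}\varepsilon_t$ plus a bounded
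constant, and $R_{n,t}\in[C_0^{-2},C_0^2]$. Put $z_n=(nc_n/l_n)^\gamma$ and
$\mathcal T_n(y)=l_n^{-1}\#\{t:\widehat\varepsilon_t>z_ny\}$. Uniformly in
$y\ge1/2$, the conditional mean of $\mathcal T_n(y)$ is
$y^{-1/\gamma}\{1+O(z_n^{-b})\}$ and its conditional variance is at most
$Cy^{-1/\gamma}/l_n$. Hence
\[
\E|\mathcal T_n(y)-y^{-1/\gamma}|\le Cr_ny^{-1/(2\gamma)},\qquad y\ge1/2.
\]
Taking $y=1\pm Ar_n$ with $A$ large shows that
$\widehat y=\widehat\varepsilon_{n-l_n:n}/z_n=1+O_\PP(r_n)$. Integrating the
same bound gives
\[
\widehat\gamma=\int_{\widehat y}^\infty\mathcal T_n(y)\frac{dy}y
=\gamma\widehat y^{-1/\gamma}+O_\PP(r_n)=\gamma+O_\PP(r_n).
\]
By the condition on $\tau_n$, \eqref{scales} and \eqref{tail},
\[
\widehat\mu_{\tau_n}(\varepsilon)
=\{c_n/(1-\tau_n)\}^\gamma\{1+o_\PP(1)\}
=\bar R\,\mu_{\tau_n}(\varepsilon)\{1+o_\PP(1)\}.
\]
The location terms are bounded, while $\mu_{\tau_n}(\varepsilon)\to\infty$.
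The statements for VaR and ES now follow from \eqref{scales} and \eqref{tail}.
Finally, $P_n$ is the survival function of $\varepsilon$ evaluated at
$\mu_{\tau_n}(\varepsilon)\{\bar R/R(X_{2n+1})+o_\PP(1)\}$, which gives
\eqref{viol}. \qed

\subsection*{Proof of Theorem~\ref{T4}}
We omit the index $n$, rescale so that $v_0=1$, and assume $\delta\le1$. Fix
$0<\eta\le\delta^3/400$ with $1+2\eta<\bar v^2$. Let $\xi_j$ be the
standardized Karhunen--Lo\`eve scores of $\Pi G_0$. The sums
\[
\sum_jp_j(1-p_j)\xi_j^2\qquad\text{and}\qquad
\sum_j\frac{p_j\xi_j^2}{1+yp_j},\quad y\in\{0,\pm\delta/8\},
\]
have variance $O(D)$. With probability tending to one, they all lie within
$D^{2/3}$ of their means. We condition on such a $G_0$ and on $(V_t)$.

The variables $S_t=\theta d^2(X_t,x)$ are then independent. If $V_t^2=a$, then
$S_t=\sum_j\theta w_j(\sqrt a\,\zeta_j-\xi_j)^2$ with i.i.d.\ standard normal
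$\zeta_j$. By \eqref{gauss} and \eqref{theta}, for $y>-1$,
\begin{equation}\label{lap}
\E\exp\Bigl\{-\frac{(1+y)S_t}{2a}\Bigr\}=\frac kn\exp\Bigl\{
-\frac12\sum_j\log(1+yp_j)-\frac{1+y}{2a}\sum_j\frac{p_j\xi_j^2}{1+yp_j}\Bigr\}.
\end{equation}
Call day $t$ \emph{close} if $S_t\le(1+3\eta)D$.

\smallskip\noindent\emph{Step 1: at least $k$ days are close.}
Let $a\in[\kappa+\eta,\kappa+2\eta]$, and tilt the law of $(\zeta_j)$ by
$e^{-S_t/(2a)}$. The variables $\sqrt{\theta w_j}(\sqrt a\,\zeta_j-\xi_j)$
remain independent and normal, with variance $ap_j$ and squared mean
$p_j(1-p_j)\xi_j^2$. Under the tilted law, $S_t$ thus has mean
$(1+a-\kappa)D+O(D^{2/3})$ and variance $O(D)$. Restrict to the event that
$S_t$ is within $D^{2/3}$ of this mean, and use \eqref{lap} with $y=0$. For
large $n$, this gives
\[
\PP(t\text{ is close})\ge\frac kn\exp\Bigl\{\frac{(a-\kappa)D}{2a}-o(D)\Bigr\}
\ge\frac kn\,e^{\eta D/5}.
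\]
Every interval $[\kappa+\eta,\kappa+2\eta]$ with $\kappa\in[0,1]$ contains one
of finitely many fixed subintervals of $(0,\bar v^2)$ of length $\eta/2$. By
the ergodic theorem there is therefore $q>0$ such that, with probability
tending to one, at least $qn$ days have
$V_t^2\in[\kappa+\eta,\kappa+2\eta]$. The number of close days is then a sum
of independent indicators with mean at least $qke^{\eta D/5}$. By Chebyshev's
inequality it is at least $k$ with probability tending to one. On that event
all $k$ nearest neighbors are close.

\smallskip\noindent\emph{Step 2: few close days have $|V_t^2-\kappa|\ge\delta$.}
For $|y|\le1/2$ and $p\in[0,1]$, we have $\log(1+yp)\ge(y-y^2)p$ and
$p/(1+yp)\ge p-yp^2$. Markov's inequality and \eqref{lap} give, for
$y=\pm\delta/8$, all $a>0$ and large $n$,
\[
\PP(t\text{ is close})\le\frac kn\,e^{D\psi/2},\qquad
\psi=-y+y^2+\frac{1+y}a(y\kappa+4\eta).
\]
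If $a\ge\kappa+\delta$, take $y=\delta/8$. Then $\kappa/a\le1-\delta/2$ and
$a\ge\delta$, so
\[
\psi\le-\frac{\delta^2}{16}+\frac{\delta^2}{32}+\frac{9\eta}{2\delta}
\le-\frac{\delta^2}{64}.
\]
If $a\le\kappa-\delta$, take $y=-\delta/8$. Then $\kappa\ge\delta$, which
gives $y\kappa+4\eta\le\kappa(-\delta/8+\delta^2/100)<0$. Also
$(1+y)\kappa/a\ge(1-\delta/8)(1+\delta)\ge1+3\delta/4$. Hence
\[
\psi\le\frac\delta8+\frac{\delta^2}{64}
+\Bigl(1+\frac{3\delta}4\Bigr)\Bigl(-\frac\delta8+\frac{\delta^2}{100}\Bigr)
\le-\frac{\delta^2}{64}.
\]
The expected number of close days with $|V_t^2-\kappa|\ge\delta$ is thus at
most $ke^{-\delta^2D/128}=o(k)$. Markov's inequality and Step~1 complete the
proof. \qed

\subsection*{Proof of Corollary~\ref{C2}}
(i) There are $J$ nonzero weights, all equal. By \eqref{theta},
$p_j=1-(k/n)^{2/J}$ for $j\le J$, and
$D_n\ge\frac12\min\{J,2\log(n/k)\}\to\infty$.

(ii) Since $2\log(n/k)\le\theta_n\sum_jw_j$, we have $\theta_n\to\infty$.
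Dominated convergence gives $\sum_jp_j^i\sim(C\theta_n)^{1/\varsigma}A_i$ for
$i=1,2$, where $A_i=\int_0^\infty(1+s^\varsigma)^{-i}ds$. Integration by parts
gives $A_1=\varsigma(A_1-A_2)$, that is, $A_2/A_1=1-1/\varsigma$.

(iii) Here $w_j=\{\pi(j-1/2)\}^{-2}$ for $j\le J$, and again
$\theta_n\to\infty$. Write $\theta_n=(\pi Jz_n)^2$ and pass to a subsequence
along which $z_n\to z\in[0,\infty]$. If $0<z<\infty$, Riemann sums give
\begin{gather*}
\frac{\log(n/k)}J\to\frac12\int\log\Bigl(1+\frac{z^2}{s^2}\Bigr)ds
=\frac12\log(1+z^2)+z\arctan\frac1z,\\
\frac1J\sum_jp_j\to z\arctan\frac1z,\qquad
\frac1J\sum_jp_j^2\to\frac z2\Bigl(\arctan\frac1z+\frac z{1+z^2}\Bigr).
\end{gather*}
If $z=\infty$, then $\min_{j\le J}p_j\to1$, so $\kappa_n\to1$ and $c=\infty$.
If $z=0$, extending the sums to all $j$ changes them by $O(Jz_n^2)$, while the
extended sums are of order $Jz_n\to\infty$. Then $c=0$, and $\kappa_n\to1/2$
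as in (ii). In all three cases $D_n\to\infty$. The first limit above has
derivative $\arctan(1/z)>0$ in $z$, so $c$ determines $z$ and the whole
sequence converges. The last assertion follows from (i) and from
$\arctan(1/z)>z/(1+z^2)$. \qed

\end{document}
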